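# Approximation Thresholds for Overlapping Submodular Groupings with Arbitrary Boolean Interactions, under Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing many, possibly overlapping, blocks of a ground set so as to maximize a sum of non-negative submodular functions. Each function is given by a value oracle and is applied to a Boolean combination of a bounded number of blocks, such as a union or a symmetric difference. For every finite set of such operations, and for non-monotone, monotone or curvature-bounded functions, we define a constant $\rho$ by a variational formula. We show that a randomized polynomial time algorithm achieves ratio $\rho-\varepsilon$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, none achieves $\rho+\varepsilon$. The result holds for unconstrained blocks and, with a second constant, under block-specific quotas that are at least logarithmic and at least a constant fraction of the sets they restrict. In a case study, we obtain the optimal ratio $1-1/e-\varepsilon$ for monotone scores of blocks, unions and symmetric differences under quotas of at least logarithmic size, with no dependence on curvature. We also show that $\rho$ can be strictly below both the ratio attainable for modular scores and the ratio attainable with polynomially many queries.

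## 1. Introduction

Ensemble construction, summarization and data distribution all call for several subsets of a ground set that are individually good and mutually non-redundant. Cotter et al. (2018) model such tasks as *interacting submodular groupings*, in which submodular functions score both the blocks and the results of set operations on pairs of blocks.

Their guarantees depend on the operation. A monotone submodular score of a union remains submodular on an expanded ground set. A score of a symmetric difference generally does not, so they replace it by a modular surrogate and lose a factor $1-\kappa$, where $\kappa$ is the curvature (their Lemmas 1–3). This leaves a basic question: given a collection of interactions, how well can the resulting objective be approximated?

Two obstacles are present. With modular scores, deciding which blocks receive a given element is a constraint satisfaction problem (CSP). Its threshold is determined by a semidefinite program (Raghavendra, 2008). With a single block, the obstacle is that an oracle can hide the optimum, which is measured by the symmetry gap (Vondrák, 2013). We determine how the two combine.

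1. **A threshold for every finite set of interactions** (Theorem 1). We give matching algorithmic and hardness results, for unconstrained blocks and for blocks with large, dense quotas. The hardness assumes the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A recent preprint proves the UGC (OpenAI, 2026).
2. **A curvature-free optimal ratio** (Theorem 2). For monotone scores of blocks, unions and symmetric differences, and quotas of at least logarithmic size, the threshold is $1-1/e$. When marginal gains are small, the same ratio can be attained for all terms at once.
3. **The obstacles compound** (Theorem 3). For unconstrained symmetric differences of curvature $1/2$, the threshold is below $0.856$. Modular scores allow $0.878$, and polynomially many queries with unbounded computation allow $0.865-\varepsilon$.

Our blocks may overlap freely. We do not treat the partition constraints or the arbitrary block matroids that Cotter et al. allow.

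**Previous work.** Gillenwater et al. (2015) study $f(A\triangle B)$ as a metric, optimizing one set against fixed others. For a monotone function over a matroid, the optimal ratio is $1-\kappa/e$ (Sviridenko et al., 2017). Austrin (2010) derives Unique Games hardness for explicit submodular functions, and Ene et al. (2013) relate symmetry gaps to linear programming gaps for multiway partitioning.

The closest work on the oracle side is arXiv:2612.50790, which finds the threshold for one DR-submodular function over a down-closed convex set. It uses first-order balanced tests, and a dual inequality that pairs a candidate solution with a direction. Our balance condition and the form of Lemma 3 share these ideas. In our problem, even linear optimization over the feasible outcomes is NP-hard, so the dual must also choose how to round a semidefinite program.

On the CSP side, we use Raghavendra's reduction, and Gaussian rounding schemes in the spirit of Raghavendra and Steurer (2009). A new difficulty is that all elements share the same blocks, so a solution can coordinate its choices across elements. We capture this by attaching random labels to blocks, and prove that on our hard instances no other coordination helps (Lemma 6).

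Sections 2 and 3 define the problem and its threshold. Sections 4 and 5 give the algorithm and the reduction, and Section 6 is the case study. Proofs are in Appendix A.

## 2. Groupings and Interactions

A *grouping* $\pi=(A_1,\dots,A_m)$ consists of subsets of a ground set $V$ of size $n$. The *row* of $v\in V$ is the vector $(\mathbf 1_{v\in A_i})_{i\in[m]}$. A non-constant predicate $P:\{0,1\}^k\to\{0,1\}$ defines the set operation
$$G^P(A_1,\dots,A_k)=\{v: P(\mathbf 1_{v\in A_1},\dots,\mathbf 1_{v\in A_k})=1\}.$$

Let $\mathcal C_\infty$ be the class of non-negative submodular functions. For $\kappa\in[0,1]$, let $\mathcal C_\kappa$ consist of those that are monotone and satisfy $f(v\mid V\setminus v)\ge(1-\kappa)f(v\mid\emptyset)$ for all $v$.

A *language* $\Gamma$ is a finite set of pairs $\gamma=(P,\kappa)$. By adding ignored arguments, we give all its predicates the same arity $k$. A *term* $t$ consists of a pair $(P,\kappa)\in\Gamma$, a $k$-tuple of distinct blocks, and a value oracle for some $f_t\in\mathcal C_\kappa$. Writing $G_t(\pi)$ for the operation applied to these blocks, we maximize
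$$F(\pi)=\sum_t f_t(G_t(\pi)).$$

A *quota* is a constraint $|A_i\cap Q|\le\ell$. Quotas express uniform, partition and laminar matroids and their intersections. Let $N$ be the total number of elements, blocks, terms and quotas. An instance is *free* if it has no quotas. It is *$(\delta,C)$-wide* if every quota has $\ell\ge\delta|Q|$ and $\ell\ge C\log N$.

Bars denote multilinear extensions, as in $\bar f$ and $\bar P$. A function $H:[0,1]^D\to\mathbb R_+$ is *$\kappa$-admissible* if it is $C^2$, all its second partial derivatives are non-positive, and, when $\kappa\le1$,
$$\nabla H(\mathbf 1)\ge0\quad\text{and}\quad\nabla H(\mathbf 1)\ge(1-\kappa)\nabla H(\mathbf 0).$$
If $f\in\mathcal C_\kappa$, then $\bar f$ is $\kappa$-admissible.

**Lemma 1.** *Let $H$ be $\kappa$-admissible with values in $[0,M]$.*

1. *$H((1-\beta)x+\beta u)\ge(1-\beta)^2H(x)$ for all $x,u\in[0,1]^D$ and $\beta\in[0,1]$.*
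2. *$\|\nabla H\|_1\le2M/\zeta$ on $[\zeta,1-\zeta]^D$.*
3. *If a non-negative matrix $B$ maps a unit cube into $[0,1]^D$, then $H\circ B$ is $\kappa$-admissible, and its restriction to the vertices lies in $\mathcal C_\kappa$.*

## 3. The Threshold

**Relaxation.** A *fractional row* consists of a vector $p\in[0,1]^m$, a matrix $Y\succeq pp^\top$ with diagonal $p$, and a distribution $\mu_t$ on $\{0,1\}^k$ for each term. The first and second moments of $\mu_t$ must agree with $(p,Y)$ on the blocks of $t$.

A *fractional grouping* has one fractional row for each $v$, and satisfies $\sum_{v\in Q}p^v_i\le\ell$ for each quota. Its *outcome* is the vector $c$ with $c_{t,v}=\mu^v_t(P_t=1)$. Fractional groupings form a semidefinite feasible region that contains every feasible grouping.

**Schemes.** A *scheme* $R$ consists of integers $d,L$ and measurable functions $h_{s,\omega}(p,g)\in[0,1]$, where $s,p\in[0,1]$, $\omega\in[L]$ and $g\in\mathbb R^d$. It rounds a fractional grouping as follows.

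1. Each block $i$ draws an independent uniform label $\omega_i\in[L]$, which all rows share.
2. Each row independently draws a uniform seed $s$ and standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^d$. The $d$ coordinates are independent, and each has the correlation matrix associated with $Y-pp^\top$.
3. Given these draws, the element joins each block $i$ independently with probability $h_{s,\omega_i}(p_i,g_i)$.

A block of zero variance receives an independent Gaussian. The scheme is *frugal* if $\mathbb E_{s,g}\,h_{s,\omega}(p,g)\le p$ for all $\omega$ and $p$.

A *type* $\theta$ for $(P,\kappa)$ is a rational distribution $\mu_\theta$ on $\{0,1\}^k$ with full support. Put $c_\theta=\mu_\theta(P=1)$. For $\omega\in[L]^k$, put
$$y^R_\theta(\omega)=\mathbb E\,\bar P\big(h_{s,\omega_1}(p_1,g_1),\dots,h_{s,\omega_k}(p_k,g_k)\big),$$
with the marginals and correlations of $\mu_\theta$. This is the probability that an element of type $\theta$ lands in $G_t$.

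**Tests.** A *profile* consists of a pair $(P,\kappa)\in\Gamma$, a finite list $\Theta$ of types, and a $\kappa$-admissible function $\varphi(a,b)$ of $a,b\in[0,1]^\Theta$. Think of a hidden set that contains a $c_\theta$ fraction of the elements of type $\theta$. Then $a_\theta$ and $b_\theta$ are the fractions selected inside and outside it. The *defect* of the profile is
$$D_\theta\varphi(u)=(1-c_\theta)\,\partial_{a_\theta}\varphi(u,u)-c_\theta\,\partial_{b_\theta}\varphi(u,u).$$
The profile is *balanced* if every defect is identically zero. In that case, hidden and ordinary elements have equal marginal gains along the diagonal.

A *test* $\mathcal T$ is a finite family of balanced profiles with $\sum_{\varphi\in\mathcal T}\varphi(\mathbf 1,\mathbf 0)=1$. Define
$$\operatorname{val}(\mathcal T)=\sup_R\sum_{\varphi\in\mathcal T}\mathbb E_{\omega}\,\varphi\big(y^R(\omega),y^R(\omega)\big),\qquad\rho(\Gamma)=\inf_{\mathcal T}\operatorname{val}(\mathcal T).$$
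Define $\rho_{\rm q}(\Gamma)$ in the same way using only frugal schemes. Constant profiles show that both numbers are at most $1$.

**Theorem 1.** *Let $\Gamma$ be a language and $\varepsilon>0$.*

*(a) There is a randomized polynomial time algorithm with $\mathbb E F\ge(\rho(\Gamma)-\varepsilon)\mathrm{OPT}$ on free instances. For every $\delta>0$, there are a constant $C$ and such an algorithm with ratio $\rho_{\rm q}(\Gamma)-\varepsilon$ on $(\delta,C)$-wide instances.*

*(b) Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial time algorithm has ratio $\rho(\Gamma)+\varepsilon$ on free instances. There is $\delta>0$ such that, for every $C$, none has ratio $\rho_{\rm q}(\Gamma)+\varepsilon$ on $(\delta,C)$-wide instances, even if each block's quotas form a partition matroid.*

When every $\kappa$ is $0$, the rows of a free instance decouple, and we recover Raghavendra's theorem for Boolean predicates. We prove the free and quota statements together. In the quota case, read $\rho_{\rm q}$ for $\rho$ and "frugal scheme" for "scheme".

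Both directions use the next lemma, which adapts the flattening argument of Vondrák (2013) to approximately balanced profiles. Write $y(a,b)_\theta=c_\theta a_\theta+(1-c_\theta)b_\theta$.

**Lemma 2.** *Fix $(P,\kappa)$, $\Theta$ and $B,\varepsilon>0$. There is $\tau>0$ with the following property. Suppose a profile $\varphi$ has second partials bounded by $B$ and defects bounded by $\tau$ in absolute value. Then there is a profile $\hat\varphi$ with $|\hat\varphi-\varphi|\le\varepsilon$, and a polynomial $\psi$ with rational coefficients, such that*
$$\hat\varphi(a,b)=\psi(y(a,b))\quad\text{whenever }\|a-b\|_2\le\tau.$$
*In particular, $\hat\varphi$ is balanced.*

## 4. Algorithm

Fix a small $\varepsilon$ and a rational $0<\beta\le\varepsilon\delta/2$, where $\delta\le 1$, and $\delta=1$ in the free case. Set $\zeta=(\varepsilon\beta/3)^k$ and $\eta=\varepsilon\zeta\beta^2$. The constants in $O(\varepsilon)$ below depend only on $\Gamma$.

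To *smooth* a fractional row, mix it, with weight $\beta$, with a product distribution whose marginals lie in $[1/3,2/3]$. Choose these marginals so that every new $p_i$ is a multiple of $\beta/3$. All atoms of the smoothed local distributions are then at least $\beta3^{-k}$.

For each $\gamma\in\Gamma$, fix a finite list $\Theta_\gamma$ of types with these two properties. Choose it so that every distribution with these properties is within total variation $\eta$ of a listed type with the same marginals.

Call a scheme *noisy* if $\varepsilon p\le h_{s,\omega}(p,g)\le1-\varepsilon(1-p)$. On smoothed rows and on the listed types, a noisy scheme puts an element in $G_t$ with probability in $[\zeta,1-\zeta]$.

The definition of $\rho$ concerns balanced profiles only. Duality extends it to all profiles, at a price that is linear in the defect.

**Lemma 3.** *There is a random noisy scheme $R$ with finitely many possible values, each given by step functions, and for each $\gamma$ there is a bounded random pair $(u,\lambda)\in[0,1]^{\Theta_\gamma}\times\mathbb R^{\Theta_\gamma}$, such that every profile $\varphi$ for $\gamma$ on $\Theta_\gamma$ satisfies*
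$$\mathbb E\,\varphi\big(y^R(\omega),y^R(\omega)\big)+\mathbb E\sum_\theta\lambda_\theta D_\theta\varphi(u)\ \ge\ \rho\,\varphi(\mathbf 1,\mathbf 0)-O(\varepsilon)\max\varphi.$$

These random objects have finite descriptions that depend only on $\Gamma,\varepsilon,\delta$. They are built into the algorithm.

Given a fractional grouping and a term $t$, let $\theta(v)$ be the listed type that approximates the smoothed $\mu_t^v$. Define the *direction*
$$\Lambda_{t,v}=(1-\beta)\,\mathbb E\Big[\lambda_{\theta(v)}\,\partial_v\bar f_t\big((u_{\theta(v')})_{v'\in V}\big)\Big].$$
Two oracle calls give an unbiased estimate of each entry. Let $M_t=\max_Sf_t(S)$.

**Lemma 4.** *Take a fractional grouping with outcome $c$, smooth it, and round it with $R$ to obtain $\pi$. For every term $t$ and every $z_t\in[0,1]^V$,*
$$\mathbb E f_t(G_t(\pi))\ \ge\ \rho\,\bar f_t(z_t)-\langle\Lambda_t,z_t-c_t\rangle-O(\varepsilon)M_t.$$

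Thus either the rounding is good, or $\Lambda$ points toward the unknown optimum. Online gradient ascent (Zinkevich, 2003) makes the inner product small on average.

**Algorithm 1.**

1. Multiply every quota in the relaxation by $1-\varepsilon$. Start at the empty grouping.
2. For polynomially many rounds, add a small multiple of an estimate of $\Lambda$ to $c$. Then move to a fractional grouping whose outcome is nearest to the resulting vector.
3. Choose a uniformly random iterate, smooth it, and round it with $R$.
4. Return the result if it is feasible, and the empty grouping otherwise.

As usual, we treat convex projections and Gaussian sampling as exact.

## 5. Hardness

Fix a nearly optimal test and apply Lemma 2 to its profiles. We obtain a family $\mathcal T$ with
$$\sum_{\varphi\in\mathcal T}\varphi(\mathbf 1,\mathbf 0)\ge1-\varepsilon,\qquad\operatorname{val}(\mathcal T)\le\rho+2\varepsilon,$$
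in which each $\varphi$ equals a rational polynomial $\psi(y(a,b))$ near the diagonal. Let $\mathcal P$ be the finite set of marginals of its types. In this section and its proofs, $\eta$ is a new small constant with rational square root, and $O(\cdot)$ hides constants depending on $\mathcal T$.

We first build a single hard row. This is Raghavendra's reduction, with completeness strengthened to hold for almost every individual constraint.

**Lemma 5.** *Assume the UGC, and fix $L$ and $\eta$. From a 3SAT formula one can compute, in polynomial time, a set $W=\bigsqcup_{p\in\mathcal P}W_p$, distributions $\nu_p$ on $W_p$ with inverse-polynomial atoms, and a distribution $\mathcal D_\theta$ on $W^k$ for each type, with the following properties.*

*If the formula is satisfiable, there is a random $z:W\to\{0,1\}$ such that $\mathbb E_{\nu_p}z=p$ always holds and*
$$\mathbb E_{e\sim\mathcal D_\theta}\big|\Pr\nolimits_z[P(z(e))=1]-c_\theta\big|\le\eta.$$

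*If it is unsatisfiable, then for all $H_1,\dots,H_L:W\to[0,1]$ there is a scheme $R$, not necessarily frugal, with labels $[L]$ and a fixed dimension, such that*
$$\big|\mathbb E_{e\sim\mathcal D_\theta}\bar P\big(H_{\omega_1}(e_1),\dots,H_{\omega_k}(e_k)\big)-y_\theta^R(\omega)\big|\le\eta,\qquad\big|\mathbb E_{\nu_p}H_j-\mathbb E\,h_{s,j}(p,g)\big|\le\eta$$
*for all $\theta,\omega,p,j$.*

Let $\nu$ be the average of the $\nu_p$. Take polynomially large $m$ and $n$, and draw $\xi_{v,i}\sim\nu$ independently for all elements $v$ and blocks $i$. Create a term $t$ for every profile and every ordered $k$-tuple of distinct blocks, with
$$w^t_\theta(v)=\frac{1-\sqrt\eta}{n}\cdot\frac{\mathcal D_\theta(\xi_{v,t})}{\nu^k(\xi_{v,t})},\qquad f^0_t(S)=\psi\big((w_\theta^t(S))_\theta\big).$$
Here $\xi_{v,t}$ lists the entries for the blocks of $t$, and $w(S)=\sum_{v\in S}w(v)$. Let $F^0$ be the sum of the terms divided by the number of tuples.

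In the quota case, block $i$ may contain at most $\lfloor(p+\eta)n/|\mathcal P|\rfloor$ elements of $\{v:\xi_{v,i}\in W_p\}$. These quotas form a partition matroid. For $\delta=\min\mathcal P/(2|\mathcal P|)$ and any $C$, they are $(\delta,C)$-wide once $n$ is large.

Let $\mathcal E$ be the event that every $w^t_\theta(V)$ is within $\eta$ of $1-\sqrt\eta$. On $\mathcal E$, the instance is valid by Lemma 1(3).

**Lemma 6.** *Suppose the formula is unsatisfiable. If $m$, and then $n$, are sufficiently large polynomials, every feasible grouping $\pi$, chosen as any randomized function of $\xi$, satisfies*
$$\mathbb E[\mathbf 1_{\mathcal E}F^0(\pi)]\le\operatorname{val}(\mathcal T)+O(\sqrt\eta+1/L).$$

If the formula is satisfiable, $F^0$ is indistinguishable from another objective whose optimum is at least about $1$. An algorithm that beats $\rho$ must therefore obtain a large value on $F^0$, and this reveals satisfiability. Appendix A.3 gives the argument.

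## 6. Case Study: Unions and Symmetric Differences

For monotone functions there is an explicit, though not always optimal, substitute for Lemma 3. It follows a trajectory like that of measured continuous greedy (Feldman et al., 2011), and separates a linear part as in Sviridenko et al. (2017). Buchbinder et al. (2025) use a related cutting-plane view. Define
$$\Psi_\kappa(c,y)=(1-\kappa)\frac yc+\kappa\big(1-(1-y)^{1/c}\big).$$

**Lemma 7.** *Let $H$ be $\kappa$-admissible with $\kappa\le1$, let $\alpha\in(0,1)$, and let $c,y\in[0,1]^D$ satisfy $\Psi_\kappa(c_j,y_j)\ge\alpha$ whenever $c_j>0$. There is a path $x(u)$, with $x_j$ determined by $(c_j,\alpha,\kappa)$, such that*
$$H(y)\ge\alpha H(z)-\langle\Lambda,z-c\rangle\quad\text{for all }z\in[0,1]^D,$$
*where*
$$\Lambda_j=\int_{1-\alpha}^1\big[(1-x_j(u))\,\partial_jH(x(u))+(1-\kappa)\,x_j(u)\,\partial_jH(\mathbf 0)\big]\,du.$$

For $\kappa=1$ and $\alpha=1-1/e$, the condition reads $y\ge1-e^{-c}$. Independent rounding fails it: two complementary fair bits have $c=1$ for the symmetric difference, but give $y=1/2$.

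Let $g_*$ be the upper quartile of the standard Gaussian. We use the following scheme, which has no labels or seed:
$$h(p,g)=\begin{cases}4p\,\mathbf 1_{g>g_*}&p\le1/8,\\ p+\min(p,1-p)\operatorname{sign}g&1/8<p<7/8,\\ 1-h(1-p,-g)&p\ge7/8.\end{cases}$$

**Lemma 8.** *This scheme preserves marginals. If a local distribution puts an element in a block, a union of two blocks, or their symmetric difference with probability $c$, then the scheme does so with probability at least $1-e^{-c}$.*

**Theorem 2.** *Suppose every term has the form $f_t(A_i)$, $f_t(A_i\cup A_j)$ or $f_t(A_i\triangle A_j)$ with $f_t\in\mathcal C_1$. For every $\varepsilon>0$ there is $C$ such that the following hold when every quota has $\ell\ge C\log N$.*

*(a) A randomized polynomial time algorithm has ratio $1-1/e-\varepsilon$. Ratio $1-1/e+\varepsilon$ requires exponentially many queries, and $\rho_{\rm q}=1-1/e$ for this language.*

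*(b) Suppose we are given targets $\tau_t>0$ that some feasible grouping meets simultaneously. A randomized polynomial time algorithm returns a feasible grouping in which every term has expectation at least $(1-1/e-\varepsilon)\tau_t$. If also $f_t(v\mid\emptyset)\le\tau_t/(C\log N)$ for all $t,v$, then with probability at least $1-\varepsilon$ all terms reach this value at once.*

**Theorem 3.** *Consider free instances in which every term is $f_t(A_i\triangle A_j)$ with $f_t\in\mathcal C_\kappa$ and $\kappa\le1$. Then*
$$\inf_{0<\vartheta\le\pi}\Psi_\kappa\Big(\frac{1-\cos\vartheta}2,\frac\vartheta\pi\Big)\ \le\ \rho\ \le\ \frac89-\frac{16\kappa}{243}.$$
*For $\kappa=1/2$, an exponential time algorithm with polynomially many queries has ratio $0.865-\varepsilon$, whereas $\rho\le208/243<0.856$.*

The lower bound is concave in $\kappa$. At $\kappa=0$ it is the constant $0.878\ldots$ of Goemans and Williamson (1995), and at $\kappa=1$ it evaluates numerically to about $0.748$.

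## 7. Conclusions

For overlapping blocks that are free or have wide quotas, one semidefinite relaxation is optimal for every finite language, under the stated complexity assumptions. The interactions need not preserve submodularity on an expanded ground set. The general algorithm is not practical, since its constants come from a separation argument. We leave open the thresholds under arbitrary block matroids, and a closed form for $\rho$ in Theorem 3.

## References

- Austrin, P. Improved inapproximability for submodular maximization. APPROX, 2010.
- Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete, 1985.
- Buchbinder, N., Naor, J., and Wajc, D. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.
- Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
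- Cotter, A., Milani Fard, M., You, S., Gupta, M., and Bilmes, J. Constrained interacting submodular groupings. ICML, 2018.
- Ene, A., Vondrák, J., and Wu, Y. Local distribution and the symmetry gap. SODA, 2013.
- Feldman, M., Naor, J., and Schwartz, R. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
- Gillenwater, J., Iyer, R., Lusch, B., Kidambi, R., and Bilmes, J. Submodular Hamming metrics. NIPS, 2015.
- Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.
- Isaksson, M. and Mossel, E. Maximally stable Gaussian partitions with discrete applications. Israel J. Math., 2012.
- Khot, S. On the power of unique 2-prover 1-round games. STOC, 2002.
- Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.
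- Montanari, A. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- Mossel, E. Gaussian bounds for noise correlation of functions. GAFA, 2010.
- OpenAI. The Unique Games Theorem. Preprint, 2026.
- Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
- Raghavendra, P. and Steurer, D. How to round any CSP. FOCS, 2009.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res., 2017.
- *The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints.* arXiv:2612.50790.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
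- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $\bar f,\ \bar P$ | Multilinear extensions |
| $c_{t,v}$ | Fractional probability that $v\in G_t$ |
| $\theta,\ c_\theta$ | A type, and the probability that it satisfies its predicate |
| $y^R_\theta(\omega)$ | That probability after rounding by $R$ with labels $\omega$ |
| $\varphi,\ D_\theta\varphi$ | A profile and its defect |
| $\Lambda$ | Ascent direction |
| $M_t,\ M$ | $\max_S f_t(S)$ and $\sum_tM_t$ |

## A. Proofs

### A.1. Admissible functions

**Proof of Lemma 1.** The function $H$ is concave along every non-negative direction, and its gradient is coordinatewise non-increasing.

(1) First move the coordinates with $u_j\ge x_j$ a fraction $\beta$ of the way to $u$. Then move the others. By concavity and non-negativity, each step retains a factor $1-\beta$.

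(2) Let $I$ be the set of coordinates with positive derivative at $x$. Then $0\le H(x-\zeta\mathbf 1_I)\le M-\zeta\sum_{j\in I}\partial_jH(x)$. Moving upward on the remaining coordinates bounds the negative derivatives in the same way.

(3) The Hessian of $H\circ B$ is $B^\top(\nabla^2H)B$, which is entrywise non-positive. Its gradient at $\mathbf 1$ is at least $B^\top\nabla H(\mathbf 1)$, and at $\mathbf 0$ it equals $B^\top\nabla H(\mathbf 0)$. Every discrete marginal gain lies between the corresponding entries of these two vectors. □

**Proof of Lemma 2.** Put $\varphi_0(a,b)=\varphi(y,y)$ with $y=y(a,b)$. This is admissible by Lemma 1(3). Put $\Delta=\varphi-\varphi_0$ and $w=a-b$. On the diagonal we have $\Delta=0$ and $\partial_{a_\theta}\Delta=-\partial_{b_\theta}\Delta=D_\theta\varphi$.

If $\kappa=0$, then $\varphi$ is affine and $|\Delta|\le|\Theta|\tau$. It suffices to approximate the non-negative coefficients of $u\mapsto\varphi(u,u)$ by rationals.

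Let $\kappa>0$, and take $\tau=r^2$ for a small $r$. The Hessian of $\Delta$ is bounded, so Taylor's theorem at $(y,y)$ gives
$$\|\nabla\Delta\|=O(\tau+\|w\|),\qquad|\Delta|=O(\tau\|w\|+\|w\|^2).$$
Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\chi=\chi_0(\log\|w\|/\log r)$. Then $\chi=0$ for $\|w\|\le\tau$ and $\chi=1$ for $\|w\|\ge r$. Its derivatives of order $j=1,2$ are $O(\|w\|^{-j}/\log(1/r))$.

The function $\varphi_1=\varphi_0+\chi\Delta$ is non-negative and within $O(r^2)$ of $\varphi$. By the product rule,
$$\nabla^2\varphi_1=(1-\chi)\nabla^2\varphi_0+\chi\nabla^2\varphi+O(1/\log(1/r)).$$
Add to $\varphi_1$ the function
$$\frac\varepsilon4\Big(1+s-\frac{\min(\kappa,1)}4s^2\Big),\qquad s=\frac1{|\Theta|}\sum_\theta y_\theta.$$
All its second partials are strictly negative, because $0<c_\theta<1$. For small $r$, they outweigh the error term above.

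Near the corners $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$ we have $\varphi_1=\varphi_0$. The added function therefore makes the gradient conditions strict as well. So the sum satisfies every admissibility inequality strictly, and equals some $\psi_1(y)$ for $\|w\|\le\tau$. Finally, add $(\psi-\psi_1)(y)$, where $\psi$ is a rational polynomial sufficiently close to $\psi_1$ in $C^2$. □

### A.2. The algorithm

**Proof of Lemma 3.** Let $\mathcal K$ be the convex set of families $\varphi=(\varphi_\gamma)_{\gamma\in\Gamma}$ of profiles on the lists $\Theta_\gamma$, with values in $[0,1]$.

*Regularization.* Let $U$ have a fixed $C^2$, piecewise polynomial density $q$ supported in $[1/3,2/3]$. Put $\sigma=\varepsilon\zeta$ and
$$\tilde\varphi_\gamma(x)=\mathbb E\,\varphi_\gamma\big((1-\sigma)x+\sigma U\mathbf 1\big).$$
This is admissible, since the gradient of $\varphi_\gamma$ is non-increasing. Integrating by parts twice in $U$ bounds the absolute value of the sum of all its second partials by $B=\sigma^{-2}\|q''\|_1$. These partials all have the same sign, so each is bounded by $B$.

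Take $\tau$ from Lemma 2, small enough for every $\gamma$. The defects of $\tilde\varphi_\gamma$ are uniformly Lipschitz. Hence there is a finite grid on which a bound of $\tau/2$ implies a bound of $\tau$ everywhere. Let $\mathbf D(\varphi)$ be the vector of all grid defects of $\tilde\varphi$.

*A game.* A move is a noisy step-function scheme $R$ together with a vector $\lambda$ that is either zero or $\pm2|\Gamma|/\tau$ times a coordinate vector. Its payoff against $\varphi$ is
$$\sum_\gamma\Big[\mathbb E_\omega\varphi_\gamma(y^R,y^R)-\rho\,\varphi_\gamma(\mathbf 1,\mathbf 0)\Big]+\langle\lambda,\mathbf D(\varphi)\rangle.$$
We claim that every $\varphi$ admits a move of payoff at least $-O(\varepsilon)$. If some grid defect exceeds $\tau/2$ in absolute value, a suitable $\lambda$ makes the payoff non-negative.

Otherwise take $\lambda=0$. Lemma 2 gives balanced profiles $\hat\varphi_\gamma$ within $\varepsilon$ of $\tilde\varphi_\gamma$. By the definition of $\rho$ and scaling, some scheme satisfies
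$$\sum_\gamma\mathbb E\,\hat\varphi_\gamma(y^R,y^R)\ge\rho\sum_\gamma\hat\varphi_\gamma(\mathbf 1,\mathbf 0)-\varepsilon.$$
Only finitely many marginals $p$ matter. For these, approximate the scheme in $L^1$ by rational step functions, scaling down if needed for frugality. Then replace $h$ by $(1-\varepsilon)h+\varepsilon p$. The new $y^R$ is a mixture giving weight $(1-\varepsilon)^k$ to the old one, so Lemma 1(1) bounds the loss by $O(\varepsilon)$.

The coordinates of $y^R$ now lie in $[\zeta,1-\zeta]$. There $|\tilde\varphi_\gamma-\varphi_\gamma|\le2\sigma/\zeta=2\varepsilon$ by Lemma 1(2). Also $\tilde\varphi_\gamma(\mathbf 1,\mathbf 0)\ge(1-\sigma)^2\varphi_\gamma(\mathbf 1,\mathbf 0)$. The claim follows.

*Separation.* Payoffs depend on $\varphi$ only through finitely many bounded numbers and through its restriction to the inner cube, where it is uniformly Lipschitz. So $\mathcal K$ has a finite subset that approximates all payoffs, uniformly over moves, to within $\varepsilon$. Choose a good move for each member of this subset.

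We obtain finitely many moves, one of which has payoff at least $-K\varepsilon$ against any given $\varphi$, where $K$ depends only on $\Gamma$. Their payoff vectors form a convex set that avoids the open orthant $\{x:x_j<-K\varepsilon\text{ for all }j\}$. A separating hyperplane gives a distribution on these moves whose expected payoff is at least $-K\varepsilon$ on all of $\mathcal K$.

Set all but one $\varphi_\gamma$ to zero and rescale. The identity $D_\theta\tilde\varphi_\gamma(u)=(1-\sigma)\mathbb E\,D_\theta\varphi_\gamma((1-\sigma)u+\sigma U\mathbf 1)$ puts the inequality in the stated form. □

**Proof of Lemma 4.** We drop the index $t$ from $f,c,z$ and $\Lambda$.

*Replacing local distributions by types.* Let $\Sigma,\Sigma'\succeq\sigma I$ be $k\times k$ correlation matrices. For any $h_1,\dots,h_k:\mathbb R^d\to[0,1]$,
$$\Big|\mathbb E_\Sigma\prod_jh_j(g_j)-\mathbb E_{\Sigma'}\prod_jh_j(g_j)\Big|\le\frac{k^2}\sigma\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|.\tag{1}$$
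To see this, split off independent Gaussian noise of variance $\sigma$ from each $g_j$. Averaging $h_j$ over this noise gives a smooth $\tilde h_j$ with $\|\nabla\tilde h_j\|_2\le\sigma^{-1/2}$. By Gaussian interpolation, the derivative along the segment from $\Sigma$ to $\Sigma'$ is
$$\sum_{i<j}(\Sigma'-\Sigma)_{ij}\,\mathbb E\Big[\langle\nabla\tilde h_i,\nabla\tilde h_j\rangle\prod_{l\ne i,j}\tilde h_l\Big].$$
This proves (1), with no dependence on $d$.

A distribution with atoms at least $\beta3^{-k}$ contains the uniform distribution with weight $\sigma=\beta(2/3)^k$. Its correlation matrix is therefore at least $\sigma I$. The correlations of a smoothed distribution and of its type differ by $O(\eta/\beta)$.

Given $R$ and the labels, elements enter $G_t$ independently. By (1), the probability for $v$ is within $O(\eta/\beta^2)=O(\varepsilon\zeta)$ of $y^R_{\theta(v)}(\omega)$. Lemma 1(2) gives
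$$\mathbb Ef(G_t(\pi))\ge\mathbb E\,\bar f\big((y^R_{\theta(v)}(\omega))_v\big)-O(\varepsilon)M_t.\tag{2}$$

*The profile of the instance.* The product distribution used for smoothing satisfies $P$ with probability in $[3^{-k},1-3^{-k}]$, and $\eta\le\beta3^{-k}$. Hence $c_{\theta(v)}=(1-\beta)c_v+\beta s_v$ for some $s_v\in[0,1]$. Put $\tilde z=(1-\beta)z+\beta s$ and
$$\varphi(a,b)=\bar f\Big(\big(\tilde z_va_{\theta(v)}+(1-\tilde z_v)b_{\theta(v)}\big)_v\Big).$$
By Lemma 1, this is a profile bounded by $M_t$, and $\varphi(\mathbf 1,\mathbf 0)=\bar f(\tilde z)\ge(1-\beta)^2\bar f(z)$. Its diagonal values are those appearing in (2). Since $\tilde z_v-c_{\theta(v)}=(1-\beta)(z_v-c_v)$ exactly,
$$D_\theta\varphi(u)=(1-\beta)\sum_{v:\theta(v)=\theta}(z_v-c_v)\,\partial_v\bar f\big((u_{\theta(v')})_{v'}\big).$$
Thus $\mathbb E\sum_\theta\lambda_\theta D_\theta\varphi(u)=\langle\Lambda,z-c\rangle$. Lemma 3 and (2) complete the proof. □

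**Proof of Theorem 1(a).** Let $z$ be the outcome of the mixture of an optimal grouping, with weight $1-\varepsilon$, and the empty grouping. This mixture satisfies the tightened quotas, and $\sum_t\bar f_t(z_t)\ge(1-\varepsilon)^2\mathrm{OPT}$.

The set of outcomes has diameter at most $N$. Each estimate of $\Lambda$ has norm at most a constant times $\sqrt n\,M$. To set the step size we use $\sum_t(f_t(\emptyset)+\sum_vf_t(\{v\}))$, which lies between $M$ and $(n+1)M$.

Over $T$ rounds, online gradient ascent with unbiased estimates guarantees
$$\mathbb E\sum_{r\le T}\langle\Lambda^r,z-c^r\rangle\le\operatorname{poly}(N)\,M\sqrt T.$$
For polynomial $T$, Lemma 4 therefore shows that step 3 has expected value at least $\rho\,\mathrm{OPT}-O(\varepsilon)M$.

Given the iterate, scheme and labels, $|A_i\cap Q|$ is a sum of independent bits. By frugality, its mean is at most $(1-\varepsilon)\ell+\beta|Q|\le(1-\varepsilon/2)\ell$. For large $C$, Chernoff's inequality and a union bound show that some quota fails with probability at most $\varepsilon$. So step 4 loses at most $\varepsilon M$.

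It remains to compare $M$ with $\mathrm{OPT}$. Put each element in each block independently with probability $\delta/2$. Each element then lies in $G_t$ with probability in $[q,1-q]$, where $q=(\delta/2)^k$. By Lemma 1(1), the expected objective is at least $q^2M$. For large $C$, this grouping is infeasible with probability at most $q^2/2$. Hence $\mathrm{OPT}\ge q^2M/2$, and rescaling $\varepsilon$ finishes the proof. □

### A.3. Hardness

We use two results from the literature.

**Unique Games** (Khot, 2002). An instance is a bipartite graph whose edges carry bijections of a finite alphabet. The UGC states that, for every $\eta'>0$, there is an alphabet for which it is NP-hard to distinguish instances where some labeling satisfies a $1-\eta'$ fraction of the edges from instances where none satisfies more than an $\eta'$ fraction.

**Invariance** (Mossel, 2010, including Lemma 6.2; Isaksson and Mossel, 2012, Section 3). For all $k$ and $\chi,\eta'>0$, there are $\sigma,\tau>0$ such that the following holds in every dimension $d$. Let $\mu$ be a distribution on $\{0,1\}^k$ with atoms at least $\chi$ and marginals $p_j$. Let $H_j:\{0,1\}^d\to[0,1]$. Let $Q_j$ be the multilinear polynomial expressing $T_{1-\sigma}H_j$ in standardized $p_j$-biased variables, where $T$ is the noise operator. If all influences of all $Q_j$ are at most $\tau$, then
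$$\Big|\mathbb E_{\mu^{\otimes d}}\prod_jH_j(x_j)-\mathbb E\prod_j[Q_j(g_j)]\Big|\le\eta'.$$
Here $[\cdot]$ truncates to $[0,1]$, and the Gaussians have the correlations of $\mu$.

**Proof of Lemma 5.** Take a Unique Games instance without isolated vertices. Replace its alphabet by its product with $[J]$, letting every bijection act as the identity on the second factor. This preserves the optimum. Let $d$ be the new alphabet size.

Let $W_p$ consist of the triples $(p,u',x)$, with $u'$ a right vertex and $x\in\{0,1\}^d$. Under $\nu_p$, the vertex $u'$ is the endpoint of a random edge and $x$ is $p$-biased.

To sample from $\mathcal D_\theta$, take the left endpoint $u$ of a random edge, and then $k$ independent edges $uu_j$. Draw $(x_1,\dots,x_k)\sim\mu_\theta^{\otimes d}$. Output the triples $(p_j,u_j,x_j)$, with the coordinates of $x_j$ permuted by the bijection on $uu_j$.

*Completeness.* Given a good labeling, draw $j\in[J]$ uniformly and set $z(p,u',x)=x_{(\operatorname{label}(u'),j)}$. Its mean under $\nu_p$ is $p$. When all $k$ edges are satisfied, $\Pr_z[P(z(e))=1]$ is an average of $J$ independent Bernoulli$(c_\theta)$ variables. The required expectation is thus at most $k\eta'+J^{-1/2}$, which we can make at most $\eta$.

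*Soundness.* For a left vertex $u$, let $H^u_{j,p}$ be the average over its edges $uu'$ of the permuted functions $H_j(p,u',\cdot)$. The $k$ edges are independent and $\bar P$ is multilinear, so the expectation in the lemma equals
$$\mathbb E_u\,\mathbb E_{\mu_\theta^{\otimes d}}\,\bar P\big(H^u_{\omega_1,p_1}(x_1),\dots,H^u_{\omega_k,p_k}(x_k)\big).$$
Take $\sigma,\tau$ from the invariance statement with error $2^{-k-1}\eta$. Call $u$ *bad* if some $T_{1-\sigma}H^u_{j,p}$ has an influence above $\tau$, and label it by such a coordinate.

For each right vertex $u'$, list the coordinates with influence at least $\tau/2$ in some $T_{1-\sigma}H_j(p,u',\cdot)$. Each of these functions has total influence at most $1/\sigma$, so the list has at most $2L|\mathcal P|/(\sigma\tau)$ entries. Label $u'$ by a random entry.

Influence is convex, so at least a $\tau/2$ fraction of the edges at a bad vertex have the matching coordinate on their list. The labeling therefore satisfies an expected fraction at least $\Pr[u\text{ bad}]\,\sigma\tau^2/(4L|\mathcal P|)$ of the edges. Since $\sigma$ and $\tau$ do not depend on $d$, we can choose $\eta'$ to force $\Pr[u\text{ bad}]\le\eta/2$.

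Use $u$ as the seed. Let $h_{u,j}(p,\cdot)$ be the truncated polynomial of $T_{1-\sigma}H^u_{j,p}$, and set $h=p$ for $p\notin\mathcal P$. The polynomial $\bar P$ is a sum of at most $2^k$ products of its arguments and their complements, and truncation commutes with complementation. Invariance gives the first estimate. Taking all but one function equal to $1$ gives the second. □

**Proof of Lemma 6.** We show that, after conditioning on a few blocks, a random row looks like a product distribution. The conditioning step is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

Let $x_{v,i}=\mathbf 1_{v\in A_i}$. Let the table $Z$ record, for every tuple $t$, the empirical distribution of $(\xi_{v,t},x_{v,t})$ over $v\in V$. Its entropy is at most $(2|W|m)^k\log(n+1)$, which is at most $n$ for large $n$.

Let $v$ be a uniformly random element, and put $O_i=(\xi_{v,i},x_{v,i})$. Given $Z$, the law of $O_t$ is the recorded one. Hence $w^t_\theta(G_t(\pi))=(1-\sqrt\eta)\,\tilde y^t_\theta$, where
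$$\tilde y^t_\theta=\mathbb E\Big[\frac{\mathcal D_\theta}{\nu^k}(\xi_{v,t})\,P(x_{v,t})\ \Big|\ Z\Big].$$
The rows of $\xi$ are independent, so their mutual informations with $Z$ sum to at most $n$. Thus $I(\xi_v;Z)\le1$.

*Pinning.* Draw independent uniform blocks $i_1,i_2,\dots$. Let $E_r$ be the entropy of $O_{i_{r+1}}$ given $Z$, the indices, and $O_{i_1},\dots,O_{i_r}$. This sequence is non-increasing and lies in $[0,\log(2|W|)]$. So for any $r_0$, some $r<r_0$ has $E_r-E_{r+k}\le k\log(2|W|)/r_0$.

Let $S$ consist of the first $r$ indices and their observations. For $k$ further random blocks, the expected divergence of their joint law given $(Z,S)$ from the product of its marginals is
$$kE_r-\sum_{j<k}E_{r+j}\le k^2\log(2|W|)/r_0.$$
Moreover, the coordinates of $\xi_v$ are independent, so
$$\frac1m\sum_iI(\xi_{v,i};Z,S)\le\frac{I(\xi_v;Z,S)}m\le\frac{1+r_0\log(2|W|)}m.$$

Define $H_{S,i}(w)=\Pr[x_{v,i}=1\mid\xi_{v,i}=w,Z,S]$, or zero if the conditioning event is null. Consider the product law that draws each $\xi_i$ from $\nu$ and each bit with probability $H_{S,i}(\xi_i)$. By Pinsker's inequality, for a random tuple $t$, the law of $O_t$ given $(Z,S)$ is close to this product law in expected total variation. We can make the distance any prescribed inverse polynomial by taking $r_0$, and then $m$, polynomially large. Restricting to tuples of distinct blocks at most doubles it.

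The density $\mathcal D_\theta/\nu^k$ is polynomially bounded. We may therefore ensure that
$$\mathbb E_{Z,t}\Big|\tilde y^t_\theta-\mathbb E_{S\mid Z}\,\mathbb E_{e\sim\mathcal D_\theta}\bar P\big(H_{S,t_1}(e_1),\dots,H_{S,t_k}(e_k)\big)\Big|\le\eta.\tag{3}$$
In the quota case, feasibility gives $\Pr[\xi_{v,i}\in W_p,\ x_{v,i}=1\mid Z]\le(p+\eta)/|\mathcal P|$. So we may also ensure that
$$\mathbb E_{Z,i}\big(\mathbb E_{S\mid Z}\,\mathbb E_{\nu_p}H_{S,i}-p\big)_+\le2\eta.\tag{4}$$

*Extracting a scheme.* Fix $Z$ and draw $L$ independent uniform blocks $j_1,\dots,j_L$. For each value of $S$, apply Lemma 5 to $H_{S,j_1},\dots,H_{S,j_L}$. Combine the resulting schemes into one scheme $R$ by making $S$ part of the seed.

For uniform $\omega\in[L]^k$, the tuple $t=(j_{\omega_1},\dots,j_{\omega_k})$ is a uniform tuple of distinct blocks, except with probability at most $k^2/L+k^2/m$. Outside that event, (3) and Lemma 5 show that $y^R_\theta(\omega)$ differs from $\tilde y^t_\theta$ by $O(\eta)$ in expectation.

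In the quota case, for each label and marginal whose mean exceeds $p$, scale the function down until its mean is $p$. By (4) and Lemma 5, the expected $L^1$ change is at most $3\eta$. So $y^R$ changes by $O(\eta)$ in expectation, and $R$ is now frugal.

For every $Z$ and $j_1,\dots,j_L$, the value of $R$ on $\mathcal T$ is at most $\operatorname{val}(\mathcal T)$. Each $\psi$ is bounded and Lipschitz on its cube, so averaging proves the lemma. □

**Proof of Theorem 1(b).** Suppose an algorithm has ratio $\rho+10\varepsilon$. Build the instance of Section 5. If $\mathcal E$ fails, record the value zero. Otherwise run the algorithm on $F^0$ and record the value of its output. The oracles are rational polynomials in rational weights, so this takes polynomial time.

If the formula is unsatisfiable, Lemma 6 bounds the expected recorded value by $\rho+3\varepsilon$, for small $\eta$ and large $L$.

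Suppose it is satisfiable. Draw an independent copy $z^v$ of $z$ for each element, and define $\pi^*$ by $x^*_{v,i}=z^v(\xi_{v,i})$. Put $S^*_t=G_t(\pi^*)$. Given $\xi$, elements enter $S^*_t$ independently, with probabilities $q_{t,v}$ say.

Each weight is at most a fixed polynomial in the formula size, divided by $n$. For large polynomial $n$, Hoeffding's inequality shows that the following all hold with probability $1-o(1)$:

- the event $\mathcal E$ occurs;
- $\pi^*$ satisfies the quotas;
- $\sum_vw^t_\theta(v)\,|q_{t,v}-c_\theta|\le2\eta$ for all $t$ and $\theta$.

Define
$$a_\theta(S)=\frac{w^t_\theta(S\cap S^*_t)}{c_\theta},\qquad b_\theta(S)=\frac{w^t_\theta(S\setminus S^*_t)}{1-c_\theta},\qquad f_t(S)=\varphi(a(S),b(S)).$$
Then $y(a(S),b(S))_\theta=w^t_\theta(S)$, and
$$c_\theta(1-c_\theta)\big(a_\theta(S)-b_\theta(S)\big)=\sum_{v\in S}w^t_\theta(v)\big(\mathbf 1_{v\in S^*_t}-c_\theta\big).$$
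Fix $\xi$ satisfying the first and third properties, and a set $S$ chosen independently of the $z^v$. For large $n$, Hoeffding's inequality bounds the right side by $3\eta$ in absolute value, except with probability $e^{-\sqrt n}$.

Apply this first to $S=V$. For small $\eta$, all coordinates of $a(V)$ and $b(V)$ lie in $[1-2\sqrt\eta,1]$. So the $f_t$ are well defined, and by Lemma 1(3) they form a valid instance, which we scale like $F^0$. Since $f_t(S^*_t)=\varphi(a(V),\mathbf 0)$, its optimum is at least $1-2\varepsilon$.

Now apply it to every set queried in the run on $F^0$, and to the sets $G_t(\pi)$ of the output. These polynomially many sets are independent of the $z^v$ given $\xi$. With probability $1-o(1)$, all of them satisfy $\|a-b\|_2=O(\eta)\le\tau$. By Lemma 2, $f_t$ and $f_t^0$ agree on all of them.

The runs on the two instances therefore coincide with probability $1-o(1)$. Hence the expected recorded value is at least $(\rho+10\varepsilon)(1-2\varepsilon)-o(1)\ge\rho+7\varepsilon$.

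Recorded values are bounded by a constant. Averaging independent repetitions decides 3SAT in BPP. □

### A.4. The case study

**Proof of Lemma 7.** By monotonicity, we may decrease each $y_j$ until $\Psi_\kappa(c_j,y_j)=\alpha$. Put $u_j=(1-y_j)^{1/c_j}$. If $c_j=0$, take $y_j=0$ and $u_j=1$. Bernoulli's inequality gives $y_j/c_j\ge1-u_j$, and so $u_j\ge1-\alpha$. Define
$$x_j(u)=\big(1-(u_j/u)^{c_j}\big)_+.$$
Then $x(1-\alpha)=\mathbf 0$ and $x(1)=y$. For $u>u_j$ we have $u\,x_j'=c_j(1-x_j)$.

For $x$ in the cube, consider the affine function
$$L_x(z)=H(x)+\sum_j\big[z_j(1-x_j)\,\partial_jH(x)-(1-z_j)\,x_j(1-\kappa)\,\partial_jH(\mathbf 0)\big].$$
We claim that $H\le L_x$. Moving from $x$ up to $x\vee z$ and then down to $z$ gives
$$H(z)\le H(x)+\sum_j\big[(z_j-x_j)_+\,\partial_jH(x)-(x_j-z_j)_+(1-\kappa)\,\partial_jH(\mathbf 0)\big].$$
Each summand is convex in $z_j$, and its chord over $[0,1]$ is the corresponding summand of $L_x$. This proves the claim.

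Integrating the derivative of $uH(x(u))$, and using $H(\mathbf 0)\ge0$, gives
$$H(y)\ge\int_{1-\alpha}^1\Big[H(x)+\sum_{j:u_j<u}c_j(1-x_j)\,\partial_jH(x)\Big]du.$$
Since $\partial_jH(x)\le\partial_jH(\mathbf 0)$, it follows that
$$\int_{1-\alpha}^1L_{x(u)}(c)\,du\le H(y)+\sum_j\partial_jH(\mathbf 0)\Big[c_j(u_j-1+\alpha)-(1-\kappa)(1-c_j)\int_{1-\alpha}^1x_j\,du\Big].$$
Direct integration gives $(1-c_j)\int x_j\,du=y_j-c_j(1-u_j)$. Each bracket thus equals $c_j(\alpha-\Psi_\kappa(c_j,y_j))=0$. Finally,
$$\int L_{x(u)}(c)\,du=\int L_{x(u)}(z)\,du-\langle\Lambda,z-c\rangle\ge\alpha H(z)-\langle\Lambda,z-c\rangle.\qquad\square$$

We record two consequences for the operations of Section 6. Suppose a scheme without labels achieves $\Psi_\kappa\ge\alpha$ on every local distribution.

**(i) Every test has value at least $\alpha$.** Apply Lemma 7 to a balanced $\varphi$, with the vectors $(c,c)$, $(y,y)$ and $z=(\mathbf 1,\mathbf 0)$. The path stays on the diagonal, so the inner product is an integral of defects and vanishes.

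**(ii) Algorithm 1 has ratio $\alpha-O(\varepsilon)$** when run with this scheme, the direction of Lemma 7, and no smoothing. Here we require that either there are no quotas, or the scheme is frugal and every quota has $\ell\ge C\log N$. The regret argument is unchanged. A grouping with at most one element in one block is feasible, so $f_t(\emptyset)$ and $f_t(\{v\})$ are at most $\mathrm{OPT}$, and $M\le N^2\mathrm{OPT}$. It therefore suffices to make the average regret at most $\varepsilon M/N^2$ and the probability of violating a quota at most $\varepsilon/N^2$. Polynomially many rounds and a large $C$ achieve both.

**Proof of Lemma 8.** Clearly $\mathbb Eh(p,g)=p\ge1-e^{-p}$, which handles a single block.

Consider two bits with marginals $p,q$, covariance $s$, and correlation of absolute value $r$. Let $s'$ be their covariance after rounding. The probability that they differ changes from $c=p+q-2pq-2s$ to $c-2(s'-s)$. Put $\phi(x)=x-1+e^{-x}$. We must show that
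$$2(s'-s)\le\phi(c).\tag{5}$$
This also handles the union. Its probability is at least $c$ and decreases by only $s'-s$, and $\phi$ is non-negative and increasing.

If $s\ge0$, the Hermite expansion gives $s'\le r\sqrt{p(1-p)q(1-q)}=s$, and (5) holds.

Let $s<0$. The scheme commutes with complementing both bits, so we may assume $p\le q$ and $p+q\le1$. Then $|s|\le pq$. It suffices to find $\chi\in[0,1/e]$ with
$$|s'|\ge\chi|s|,\qquad s'\le0,\qquad 2pq(1-\chi)\le\phi(p+q).$$
Indeed, $\phi'\le1-1/e\le1-\chi$ on $[0,1]$, so these conditions give
$$\phi(c)\ge\phi(p+q)-2(1-\chi)(pq-|s|)\ge2(1-\chi)|s|\ge2(s'-s).$$
We always have $s'\le0$, because $h$ is non-decreasing in $g$ and the Gaussians are negatively correlated. We use the bounds $\phi(x)\ge x^2/e$ and $\phi(x)\ge x^2/2-x^3/6$ on $[0,1]$.

*Case 1: $q\ge4p$.* Take $\chi=0$. Then $2pq\le0.32(p+q)^2\le\phi(p+q)$.

*Case 2: $1/2<q<4p$.* Both marginals lie in $(1/8,7/8)$, so $|s'|=p(1-q)\frac2\pi\arcsin r$. Put $x=p/q$. Since $q(1-q)\ge p(1-p)$,
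$$\frac{|s'|}{|s|}\ge\frac2\pi\sqrt{\frac{p(1-q)}{q(1-p)}}\ge\frac{2x}\pi.$$
Take $\chi=x/e$. The inequality $2x(1-x/e)\le(1+x)^2/e$ is equivalent to $3x^2-(2e-2)x+1\ge0$, which holds because the discriminant is negative.

*Case 3: $q<4p$ and $q\le1/2$.* Put $x=\sqrt{pq}$ and $\chi=2x/3$. Then $\phi(p+q)\ge\phi(2x)\ge2x^2(1-\chi)$. Also $|s|\le rx(1-x)$.

Suppose first that $q>1/8$, so that $x>1/16$. If $p>1/8$, then $|s'|=x^2\frac2\pi\arcsin r$. If $p\le1/8$, then $|s'|$ is at least this large, because $|\mathbb E[\operatorname{sign}g'\mid g]|$ increases with $g>0$, and we now average it over $g>g_*$. In both situations $|s'|/|s|\ge\frac2\pi\cdot\frac x{1-x}\ge\chi$.

Suppose instead that $q\le1/8$, so that $r\le1/7$. The function $4\cdot\mathbf 1_{g>g_*}$ has variance $3$ and first Hermite coefficient greater than $1.25$. Hence $|s'|\ge x^2(1.5r-3r^2)\ge x^2r\ge\chi|s|$. □

**Proof of Theorem 2.** (a) Lemma 8 and consequences (i) and (ii) give the algorithm and the bound $\rho_{\rm q}\ge1-1/e$. For every fixed integer $j$, beating $1-(1-1/j)^j$ by a constant for one monotone function under $|A|\le n/j$ requires exponentially many queries (Vondrák, 2013, Section 2). These instances are wide for large $n$. Letting $j$ grow proves the query bound and, by Theorem 1(a), that $\rho_{\rm q}\le1-1/e$.

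(b) Replace $f_t$ by $\min(f_t/\tau_t,1)$, which is monotone and submodular. Put $\alpha=1-1/e$. As before, some outcome $z$ of the tightened relaxation has $\bar f_t(z_t)\ge1-2\varepsilon$ for all $t$.

In each round, estimate every $\bar f_t(1-e^{-c_t})$ to within $\varepsilon$. If some estimate is below $\alpha-4\varepsilon$, Lemma 7 gives $\langle\Lambda_t,z_t-c_t\rangle\ge\varepsilon$. Take a gradient step using an accurate estimate of that $\Lambda_t$ alone. By the regret bound, with high probability only polynomially many such steps occur.

At termination, every $\bar f_t(1-e^{-c_t})$ is at least $\alpha-5\varepsilon$. Round by Lemma 8 and treat the quotas as in (ii). This proves the bound in expectation.

Elements enter each $G_t$ independently. For such a random set and a non-negative monotone submodular $f$ with marginal gains at most $b$,
$$\Pr[f\le(1-\varepsilon)\mathbb Ef]\le\exp\big(-\varepsilon^2\,\mathbb Ef/(2b)\big)$$
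(Chekuri et al., 2010). Taking $b=1/(C\log N)$, a union bound over the terms proves the last claim after rescaling $\varepsilon$. □

**Proof of Theorem 3.** *Lower bound.* Use a standard Gaussian seed $g_0$, and put an element in a block when $(2p-1)g_0+2\sqrt{p(1-p)}\,g>0$. This is hyperplane rounding, and it turns $c=(1-\cos\vartheta)/2$ into $\vartheta/\pi$. Apply (i).

*Upper bound.* Take a single type: two fair bits that differ with probability $c=3/4$. Their correlation is $-1/2$. Let
$$\varphi(a,b)=a+\frac b3-\frac{\kappa a^3b}3.$$
Its partial derivatives are $1-\kappa a^2b$ and $(1-\kappa a^3)/3$. So it is $\kappa$-admissible and balanced, and $\varphi(1,0)=1$.

For any scheme, averaging over the two independent labels gives both blocks the same function $\mathbb R^d\to[0,1]$ for each seed. At correlation $-1/2$, any such function produces different bits with probability at most $\arccos(-1/2)/\pi=2/3$ (Borell, 1985; Khot et al., 2007). Thus $\mathbb E_\omega y^R\le2/3$.

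The function $\varphi(y,y)=(4y-\kappa y^4)/3$ is concave and increasing. By Jensen's inequality, the test has value at most $\varphi(2/3,2/3)=8/9-16\kappa/243$.

*Polynomially many queries.* In (ii), replace fractional rows by true distributions on $\{0,1\}^m$. Projection then takes exponential time but uses no queries. Round each row by sampling from its distribution with probability $0.9$, and uniformly otherwise. This gives $y=0.9c+0.05$.

Put $u=1/c$. To obtain $\Psi_{1/2}(c,y)\ge0.865$, it suffices to show that
$$(0.95-0.9/u)^u\le0.17+0.05u\qquad\text{for }u\ge1.$$
The logarithm of the left side is concave in $u$. Its tangent at $u=2$ bounds the left side by $\frac14e^{(0.9-\ln2)(u-2)}$. This convex bound is below $0.204$ at $u=1$ and below $0.342$ at $u=3.5$, which proves the inequality on $[1,3.5]$. For $u\ge3.5$, the left side is at most $e^{-0.9-0.05u}<0.342$, while the right side is at least $0.345$. □
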